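\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dt}{\Delta t}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp A priori Estimates for Policy Regret in High-dimensional\\ Continuous-time Reinforcement Learning}
\author{Claude}
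\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline reinforcement learning for deterministic continuous-time systems with finitely many actions, when the reward and the one-step transition are represented by residual networks of bounded weighted path norm. Earlier \emph{a priori} estimates for this problem bound the Bellman optimal loss. We determine what can be guaranteed for the policy. Suppose that the vector fields are $C^k$, that they distort volume at a bounded rate, and that the discount rate exceeds their Lipschitz constant. In high dimension $d$, the minimax regret from $n$ uniform samples with time step $\dt$ is then of exact order $\dt+\omega_d(\ln n)^{-k-1/2}$, where $\omega_d=1$ for the Euclidean norm and $\omega_d=\sqrt{\ln d}$ for the maximum norm. The upper bound needs neither concentrability nor Bellman completeness. The lower bound holds for known dynamics and adaptive sampling, and for $k=1$ in the Euclidean norm it holds for a reward consisting of one ReLU neuron. The main tool is a set of $e^{O(M)}$ fixed compositions of flows that approximates the reachable set of every such system to accuracy $O(\omega_dM^{-k-1/2})$.
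\end{abstract}

\textbf{Keywords:} \emph{A priori} Estimates, Continuous-time Reinforcement Learning, Residual Network, Distribution Shift, Minimax Regret.

\section{Introduction}

Many control problems evolve in continuous time, have a state space of high dimension, and offer only a few actions. Deep reinforcement learning treats them by fixing a time step $\dt$, collecting one-step transitions, and fitting neural networks. Yin, Zhou, Wen and Luo~\cite{yin} analyzed the deterministic case with uniformly sampled states and a Barron reward. For a regularized residual network of width proportional to $m$, they bounded the Bellman optimal loss by a quantity of order $(1-\gamma)^{-2}(m^{-1}+\dt^2+n^{-1/2})$, up to logarithms, with no curse of dimensionality.

Three questions remain. First, a discount rate $\beta$ per unit time corresponds to the discount factor $\gamma=e^{-\beta\dt}$ and the one-step reward $\dt\,r$. In this scaling the bound of~\cite{yin} contains a term of order $\dt^2$, which is already the order of the loss of the zero function. Second, the loss is an average over the sampling distribution, and one wants the return of a policy. A deterministic feedback can steer a positive fraction of all states into a set of measure zero, so the usual concentrability coefficients are unbounded as $\dt\to0$. The treatment of distribution shift is listed as future work in~\cite{yin}. Third, a principled choice of $\dt$ requires knowing the best regret that $n$ samples allow.

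We answer these questions for systems with $C^k$ vector fields and bounded volume distortion. The regret against the best continuous-time control has minimax order
\[
\dt+\omega_d\,(\ln n)^{-k-1/2}.
\]
Thus policy learning does escape the curse of dimensionality, but at a price in the accuracy. In the Euclidean norm, regret $\varepsilon$ costs $\mathrm{poly}(d)\exp(\Theta(\varepsilon^{-2/(2k+1)}))$ samples.

The elementary approach enumerates all action sequences on a time grid with about $\ln n$ steps, and gives the rate $(\ln n)^{-1}$. We gain in two ways. Smoothness lets us round controls in a nilpotent group, which gives the exponent $k$. Making the rounding random and almost unbiased turns the errors into a martingale, which gives the additional $1/2$.

\subsection{Contribution}

\textbf{1) An \emph{a priori} estimate for the policy.} We bound the regret and the value error of an estimator built from regularized residual networks, uniformly in $\dt$ and with the physical discount. There is no assumption on the optimal policy or on the representability of the value function. \textbf{2) A matching lower bound.} The dependence on $n$, $d$ and $\dt$ is optimal up to constants, and no sampling mechanism improves it. This identifies the right time step. \textbf{3) A maximal inequality for controlled flows.} We bound the mean of the largest value of a Lipschitz function over the reachable set in terms of its plain mean. This inequality replaces concentrability. Its proof also gives the sharp dimension-free entropy exponent of reachable sets.

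\subsection{Related works}

Analyses of batch reinforcement learning usually transfer a loss to a policy through a concentrability coefficient, together with a completeness assumption~\cite{munos,chen,fan}. Long, Han and E~\cite{long} obtain rates without the curse of dimensionality in Barron spaces, under a condition on the state distributions generated by all policies. Coverability~\cite{xie} asks for one distribution that dominates those of all policies. Our maximal inequality is an approximate form of coverability, tested on Lipschitz functions, and we derive it from the dynamics. In continuous time, Mou~\cite{mou} and Yao, Zhang, Yang and Zhu~\cite{yao} prove finite-sample guarantees for uniformly elliptic diffusions. Those results do not apply to deterministic systems, and Theorem~\ref{thm:minimax} shows that polynomial rates fail there. The scaling of $Q$-learning as $\dt\to0$ is discussed in~\cite{tallec}.

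Enumerating action sequences to remove the dependence on the state space goes back to Kearns, Mansour and Ng~\cite{kearns}. Hiding a reward on a small set is a standard source of lower bounds~\cite{du}. Dong, Yang and Ma~\cite{dong} do this with one ReLU neuron and a high-dimensional action set. Our examples have two actions and smooth dynamics.

Shirikyan~\cite{shirikyan} bounds the $\varepsilon$-entropy of attainable sets through the primitive of the control, an argument that gives $\varepsilon^{-1}$ up to a logarithm. A gain of $1/2$ in the order through randomization is known for initial value problems, see Heinrich~\cite{heinrich}, where the cost is the number of evaluations of the vector field. Our proof borrows Maurey's probabilistic covering method~\cite{pisier}, the debiasing device of Rhee and Glynn~\cite{rhee}, Malcev's lattices~\cite{malcev}, and the Taylor estimate of rough path theory~\cite{friz}. To our knowledge, Theorem~\ref{thm:net} and the resulting rate are new.

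\section{Preliminaries}

\subsection{Continuous-time reinforcement learning and discretization}

Let $d\ge3$. Throughout, $\norm{\cdot}$ is either the Euclidean norm, with $\omega_d=1$, or the maximum norm, with $\omega_d=\sqrt{\ln d}$. Lipschitz constants and operator norms refer to this norm. The state space $S\subseteq[0,1]^d$ is compact and carries a probability measure $\cD$. Both are known. The action set $A$ is finite, with $|A|\ge2$. Action $a$ moves the state along the flow $g(s,a,t)$ of a vector field $b_a$.

\begin{assum}[dynamics]\label{as:dyn}
There are an integer $k\ge1$ and constants $\lambda,L,\kappa>0$ such that the following hold for each $a\in A$.
\begin{enumerate}
\item The field $b_a$ is $C^k$ near the convex hull of $S$. On this hull, $\norm{Db_a}\le\lambda$ and $\norm{D^jb_a}\le L$ for $0\le j\le k$. The flow maps $S$ onto $S$ for all $t\in\R$.
\item $\cD(g(E,a,t))\le e^{\kappa|t|}\cD(E)$ for all Borel sets $E\subseteq S$ and all $t\in\R$.
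\item The discount rate satisfies $\beta>\lambda$.
\end{enumerate}
\end{assum}

When $\cD$ is uniform on a domain, item 2 follows from $|\operatorname{div}b_a|\le\kappa$. It concerns constant actions only. Item 3 is the classical condition for a Lipschitz value function. The letters $c,C$ denote positive constants that depend only on $k,|A|,\beta,\lambda,L,\kappa$.

For a piecewise constant control $u:[0,\infty)\to A$ with trajectory $s(t)$ starting at $s$, let
\[
J(s,u)=\int_0^\infty e^{-\beta t}r(s(t),u(t))\,dt,\qquad J^*(s)=\sup_uJ(s,u).
\]
Fix $\dt\in(0,1]$. A policy $\pi:S\to A$ chooses an action at each multiple of $\dt$ and holds it for one step. We denote its return by $J^\pi$ and its \textbf{regret} by
\[
\cE(\pi)=\E_{s\sim\cD}\,[J^*(s)-J^\pi(s)].
\]
With $\gamma=e^{-\beta\dt}$ and $V_Q=\max_aQ(\cdot,a)$, the Bellman operator and the Bellman optimal loss are
\[
\cT Q(s,a)=\dt\,r(s,a)+\gamma V_Q(g(s,a,\dt)),\qquad \mathcal R(Q)=\tfrac12\E\,(Q-\cT Q)^2 .
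\]
Here $s\sim\cD$ and $a$ is independent and uniform. We write $\pi_Q$ for a greedy policy of $Q$.

\subsection{Residual network and Barron space}

Let $\sigma$ be the ReLU. A residual network of depth $\bar l$ is
\[
x^{[0]}=V(s,1),\qquad x^{[l]}=x^{[l-1]}+U^{[l]}\sigma(W^{[l]}x^{[l-1]}),\qquad f(s,\theta)=u^\top x^{[\bar l]} .
\]
Its weighted path norm~\cite{ema}, with absolute values taken entrywise, is
\[
\norm\theta_{\mathcal P}=\bigl\lVert\,|u|^\top(I+3|U^{[\bar l]}||W^{[\bar l]}|)\cdots(I+3|U^{[1]}||W^{[1]}|)|V|\,\bigr\rVert_1 .
\]
This norm bounds both $|f|$ on $[0,1]^d$ and the Lipschitz constant of $f$. Let $\cN_B$ be the uniform closure on $S$ of the networks of any size with $\norm\theta_{\mathcal P}\le B$.

The Barron norm $\norm f_{\mathcal B}$ is the infimum of $\E\,|u|\norm w_1$ over the representations $f(s)=\E\,u\,\sigma(w\cdot(s,1))$. If $\norm f_{\mathcal B}\le B/3$, then $f\in\cN_B$. We use two standard facts~\cite{barron,ema}. On the unit cube, $\norm{\cos(w\cdot s+b)}_{\mathcal B}\le C(1+\norm w_1)^2$. By Fourier inversion, a function on $[-1,2]^4$ therefore has Barron norm on $[0,1]^4$ at most $C$ times its $C^5$ norm.

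\begin{assum}[reward and representation]\label{as:net}
For each $a$, the function $r(\cdot,a)$ is $1$-Lipschitz on $S$ and $|r|\le1$. For some $B\ge1$, the class $\cN_B$ contains $r(\cdot,a)$ and every coordinate of
\[
v(s,a)=\frac{g(s,a,\dt)-s}{\dt}.
\]
\end{assum}

\subsection{Rademacher complexity and a martingale inequality}

\begin{thm}[{\cite[Theorems 2.9 and 2.10]{ema}}]\label{thm:rad}
On any $n$ points of $[0,1]^d$, the networks with $\norm\theta_{\mathcal P}\le B$ have empirical Rademacher complexity at most $3B\sqrt{2\ln(2d+2)/n}$. If a class of functions with values in $[0,K]$ has empirical Rademacher complexity $\hat R$ on an i.i.d.\ sample, then with probability at least $1-\delta$ all its empirical means are within $2\hat R+2K\sqrt{2\ln(4/\delta)/n}$ of the true means.
\end{thm}

Martingale differences $m_j$ in $\ell^p$, $2\le p<\infty$, satisfy $\E\norm{\sum m_j}_p^2\le(p-1)\sum\E\norm{m_j}_p^2$, see~\cite{pinelis}. For $p=\max\{2,\ln d\}$, the $\ell^p$ norm is within a factor $e$ of the maximum norm. Hence, in both of our norms,
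\begin{equation}\label{eq:mart}
\E\Bigl\lVert\sum_jm_j\Bigr\rVert\le C\omega_d\Bigl(\sum_j\E\norm{m_j}^2\Bigr)^{1/2}.
\end{equation}

\subsection{The estimator}\label{sec:est}

The data are $n$ independent tuples $(s_i,a_i,r(s_i,a_i),g(s_i,a_i,\dt))$, with $s_i\sim\cD$ and $a_i$ independent and uniform.

\textbf{Step 1.} For each $a$, and for $F$ equal to $r(\cdot,a)$ or to a coordinate of $v(\cdot,a)$, choose a network that minimizes
\begin{equation}\label{eq:erm}
\frac1n\sum_{i:\,a_i=a}|f(s_i,\theta)-F(s_i)|+\frac{\norm\theta_{\mathcal P}}{\sqrt n}
\end{equation}
to within $n^{-1/2}$. This gives $(\tilde r,\tilde v)$.

\textbf{Step 2.} Call a pair $(\bar r,\bar v)$ a \emph{model} if the following hold on $S$ for each $a$: $\bar r$ is $1$-Lipschitz, $|\bar r|\le1$, $\dt\,\bar v$ is $(e^{\lambda\dt}-1)$-Lipschitz, $\norm{\bar v}\le L$, and $s+\dt\,\bar v(s,a)\in S$. The models form a compact set that contains $(r,v)$. Let $(\hat r,\hat v)$ be a model that minimizes $\E_\cD\sum_a(|\bar r-\tilde r|+\norm{\bar v-\tilde v})$.

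\textbf{Step 3.} Let $\hat Q$ be the bounded solution of the Bellman equation of this model,
\[
\hat Q(s,a)=\dt\,\hat r(s,a)+\gamma V_{\hat Q}(s+\dt\,\hat v(s,a)),
\]
and put $\hat\pi=\pi_{\hat Q}$.

All choices are made measurably. The estimator does not use $k$, $\kappa$ or $B$.

\subsection{Words}

\begin{defi}[words]
A \textbf{letter} is a pair $(a,t)\in A\times\R$, and a \textbf{word} $w$ is a finite sequence of letters. Its length $|w|$ is the sum of the absolute values of its times. We write $s\cdot w$ for the state obtained from $s$ by applying the corresponding flows from left to right. The inverse $w^{-1}$ reverses the order and changes the signs of the times.
\end{defi}

A control on a bounded interval is a word with nonnegative times. Negative times occur only in the analysis. For $x,y\in S$, Gronwall's inequality gives
\begin{equation}\label{eq:near}
\norm{(x\cdot w-y\cdot w)-(x-y)}\le(e^{\lambda|w|}-1)\norm{x-y}.
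\end{equation}

\section{Main results}

\subsection{Main theorems}

\begin{thm}[\emph{a priori} estimate for the regret]\label{thm:upper}
Suppose that Assumptions~\ref{as:dyn} and~\ref{as:net} hold. Let $\delta\in(0,1)$ and $\eta=dB\sqrt{\ln(2d/\delta)/n}$. With probability at least $1-\delta$,
\[
\cE(\hat\pi)+\E_\cD|J^*-V_{\hat Q}|\le C\dt+\frac{C\omega_d}{[\ln(2+1/\eta)]^{k+1/2}} .
\]
\end{thm}

\begin{thm}[minimax regret]\label{thm:minimax}
There is a constant $C_0$ such that, if $n\ge C_0$ and both $d$ and $B$ lie in $[(\ln n)^{C_0},n^{1/8}]$, then for every $\dt\in(0,1]$,
\[
c\Bigl(\dt+\frac{\omega_d}{(\ln n)^{k+1/2}}\Bigr)\le\inf_{\hat\pi}\sup\E\,\cE(\hat\pi)\le C\Bigl(\dt+\frac{\omega_d}{(\ln n)^{k+1/2}}\Bigr).
\]
The supremum is over all problems that satisfy Assumptions~\ref{as:dyn} and~\ref{as:net}. The lower bound holds even if the learner knows the dynamics and chooses its $n$ state-action pairs adaptively. In the hard problems $\cD$ is uniform on $S$. For the Euclidean norm $S=[0,1]^d$, and for the maximum norm $S$ is $[0,1]^d$ or a lower-dimensional parallelepiped.
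\end{thm}

The logarithmic rate is also forced by Barron rewards, the class considered in~\cite{yin}.

\begin{thm}[lower bounds for Barron rewards]\label{thm:barron}
Take the Euclidean norm and the setting of the lower bound in Theorem~\ref{thm:minimax}.
\begin{enumerate}
\item If $k=1$, the minimax regret is at least $c(\ln n)^{-3/2}$ already for rewards consisting of one ReLU neuron, with $\cD$ uniform on a convex body.
\item For every $k$, it is at least $c(\ln n)^{-k-1}$ for rewards with $\norm{r(\cdot,a)}_{\mathcal B}\le B/3$, with $\cD$ uniform on $[0,1]^d$.
\end{enumerate}
For the maximum norm both bounds hold after multiplication by $(\ln n)^{-1/2}$, and the neuron in item 1 then has Barron norm at most $2$.
\end{thm}

\begin{remark}
For the Euclidean norm, regret $\varepsilon$ is reached with $\dt\le c\varepsilon$ and $n=(dB)^{C}\exp(C\varepsilon^{-2/(2k+1)})$. For the maximum norm, the exponential factor is $\exp(C(\varepsilon^{-2}\ln d)^{1/(2k+1)})$, which is $d^{o(1)}$ for fixed $\varepsilon$. In the range of Theorem~\ref{thm:minimax}, the largest time step that attains the best regret has order $\omega_d(\ln n)^{-k-1/2}$. This is much coarser than the step suggested by balancing the terms of the Bellman loss bound in~\cite{yin}.
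\end{remark}

\begin{remark}
Some bound on volume distortion is necessary. Take the maximum norm, uniform $\cD$, a small $\nu>0$, and $\dot s_j=-\nu\sin(2\pi(s_j-\frac12))$ for both actions $a=\pm1$. Let $r=\vartheta a\,\sigma(\frac18-\frac1d\sum_j|s_j-\frac12|)$ with an unknown sign $\vartheta$. A uniform sample has nonzero reward with probability at most $e^{-cd}$, while most trajectories reach $|r|\ge\frac1{16}$ in bounded time. So the regret stays above a constant until $n$ is exponential in $d$.
\end{remark}

\subsection{Proof sketch}

A fixed word changes $\cD$ by a controlled factor. The difficulty is that a policy uses a different word at each initial state. We therefore look for a short list of words that serves all initial states.

\begin{thm}[universal net for reachable sets]\label{thm:net}
For $t\ge0$ and an integer $M\ge1$, there is a set $\cW$ of at most $e^{CM}$ words, each of length at most $CM$, that depends only on $k,A,t,M$ and has the following property. For every system satisfying item 1 of Assumption~\ref{as:dyn}, every $s\in S$ and every word $u$ with $|u|\le t$,
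\[
\min_{w\in\cW}\norm{s\cdot u-s\cdot w}\le C\omega_d(1+t)^{k+3/2}e^{\lambda t}M^{-k-1/2}.
\]
\end{thm}

To prove this, we cut $u$ into $M$ pieces of length about $h=1/M$, and move the cut points onto a lattice in the free nilpotent group of step $k$. Each piece can then be replaced by one of boundedly many words, with error $h^{k+1}$. Adding these errors would give $M^{-k}$. We remove most of their bias by occasionally inserting a small loop that is repeated many times. This costs $O(1)$ bits per piece on average. The errors then add as a martingale, to $\sqrt M h^{k+1}$.

\begin{remark}
For the Euclidean norm, Theorem~\ref{thm:net} bounds the $\varepsilon$-entropy of the set reachable in bounded time by $O(\varepsilon^{-2/(2k+1)})$, uniformly in $d$. The exponent is sharp. The system~\eqref{eq:hard} below reaches an $N$-dimensional cube of side $cN^{-k-1}$, and this cube contains $e^{cN}$ points at mutual distance at least $cN^{-k-1/2}$.
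\end{remark}

\begin{coro}[maximal inequality]\label{cor:max}
Under items 1 and 2 of Assumption~\ref{as:dyn}, there is a constant $C_1$ such that, for all $t\ge0$, all integers $M\ge1$ and all $1$-Lipschitz $f:S\to[0,\infty)$,
\[
\E_{s\sim\cD}\sup_{|u|\le t}f(s\cdot u)\le e^{C_1M}\,\E_\cD f+C\omega_d(1+t)^{k+3/2}e^{\lambda t}M^{-k-1/2}.
\]
\end{coro}

Applied to a Bellman residual, this controls the distribution shift.

\begin{prop}[from the residual to the regret]\label{prop:res}
Suppose that Assumption~\ref{as:dyn} holds and that $r$ is $1$-Lipschitz with $|r|\le1$. Let $Q$ be bounded and measurable, with $|Q-\cT Q|(s,a)\le\dt\,f(s)$ for all $s,a$. If $f$ is $\Lambda$-Lipschitz and $\E_\cD f\le\Lambda\eta$ for some $\eta\in(0,1]$, then
\[
\cE(\pi_Q)+\E_\cD|J^*-V_Q|\le C\dt+C\Lambda\,\omega_d\,[\ln(2+1/\eta)]^{-k-1/2}.
\]
\end{prop}

The proposition also converts any bound on the Bellman optimal loss into a bound for the greedy policy.

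\begin{coro}[regret from the Bellman optimal loss]\label{cor:loss}
In the same setting, let each $Q(\cdot,a)$ be a residual network of weighted path norm at most $\Lambda$, where $\Lambda\ge1$. If $\mathcal R(Q)\le R$ with $0<R\le1$, then
\[
\cE(\pi_Q)\le C\dt+C\Lambda\,\omega_d\,\dt^{-1}[\ln(2+1/R)]^{-k-1/2}.
\]
\end{coro}

Step 2 of the estimator removes the factor $\dt^{-1}$, because it makes the residual of $\hat Q$ at most $\dt$ times a function with bounded Lipschitz constant. For the lower bounds, a clock lets the agent write $N\asymp\ln n$ bits into $N$ coordinates, and the reward detects one unknown pattern of bits.

\section{Proof of Theorems}

\subsection{Lemmas for the operations on words}

Work in the algebra of polynomials in noncommuting variables $e_a$, $a\in A$, modulo terms of degree greater than $k$. The \textbf{signature} of $w=(a_1,t_1)\cdots(a_m,t_m)$ is
\[
\Sig(w)=\exp(t_1e_{a_1})\cdots\exp(t_me_{a_m}).
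\]
It is multiplicative, and $\Sig(w^{-1})=\Sig(w)^{-1}$. Let $\Gamma_h$ be the group of signatures of words whose times are integer multiples of $h$. Note that $\Gamma_h\subseteq\Gamma_{h/2}$.

\begin{lem}[words with equal signature]\label{lem:taylor}
If $\Sig(w)=\Sig(p)$, then $\norm{s\cdot w-s\cdot p}\le C(|w|^{k+1}+|p|^{k+1})$ for all $s\in S$.
\end{lem}

\begin{proof}
The trajectory along $w$ solves $dx=\sum_ab_a(x)\,dU_a$, where the path $U$ has total variation $|w|$. For $I=(a_1,\dots,a_j)$, the coefficient $\Sig^I(w)$ of $e_{a_1}\cdots e_{a_j}$ is the iterated integral of $dU_{a_1}\cdots dU_{a_j}$. Define $b_{(a)}=b_a$ and $b_{(a,I)}=Db_I\,b_a$. For $|I|\le k$, the field $b_I$ is $C^1$ and $\norm{Db_I}\le C$. Iterating the integral equation $k$ times gives
\[
s\cdot w=s+\sum_{1\le|I|\le k}b_I(s)\Sig^I(w)+\sum_{|I|=k}\int_{t_1<\dots<t_k}\bigl[b_I(x(t_1))-b_I(s)\bigr]\,dU_{a_1}(t_1)\cdots dU_{a_k}(t_k).
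\]
Since $\norm{x(t_1)-s}\le L|w|$, the last sum has norm at most $C|w|^{k+1}$. Subtract the same expansion for $p$.
\end{proof}

\begin{lem}[lattice]\label{lem:lattice}
Let $h>0$. The constants in this lemma depend only on $k$, $|A|$ and $R$.
\begin{enumerate}
\item For every word $w$ there is a word $q$ of at most $C$ letters, with times in $[-h,h]$, such that $\Sig(wq)\in\Gamma_h$.
\item If $\Sig(w)\in\Gamma_h$ and $|w|\le Rh$, then $w$ has the same signature as a word of at most $C(R)$ letters of the form $(a,\pm h)$.
\end{enumerate}
\end{lem}

\begin{proof}
By scaling we may take $h=1$. We prove item 1 by induction on $k$, the case $k=0$ being trivial. Suppose that $wq$ has the same signature up to degree $k-1$ as a word $p$ with integer times. Then $\Sig(p^{-1}wq)=1+Z$ with $Z$ homogeneous of degree $k$. By the Baker--Campbell--Hausdorff formula, $Z=\log(1+Z)$ is a Lie element. So $Z=\sum_{I\in A^k}z_Ie_{[I]}$, where $e_{[I]}$ is the iterated bracket of $e_{a_1},\dots,e_{a_k}$. The iterated group commutator $\mathrm{com}_I(x)$ of the letters $(a_1,x),(a_2,1),\dots,(a_k,1)$ has signature $1+xe_{[I]}$. Append $\mathrm{com}_I(\lfloor z_I\rfloor-z_I)$ to $q$ for every $I$. Then $wq$ has the signature of $p\prod_I\mathrm{com}_I(\lfloor z_I\rfloor)$, which has integer times.

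For item 2, the coefficients of degree $j$ of an element of $\Gamma_1$ lie in $\mathbb Z/j!$. For a word of length at most $R$ they are bounded by $R^j$. So only finitely many signatures occur, and we fix one representative for each.
\end{proof}

We will cut words in the following way. Let $|u|\le mh$, and split $u$ into consecutive pieces $u_1,\dots,u_m$ of equal length. By Lemma~\ref{lem:lattice}, choose $q_j$ with $\Sig(u_1\cdots u_jq_j)\in\Gamma_h$. We take $q_0$ empty, and also $q_m$ empty if $\Sig(u)\in\Gamma_h$. Put $w_j=q_{j-1}^{-1}u_jq_j$. Then
\begin{equation}\label{eq:cut}
\Sig(w_j)\in\Gamma_h,\qquad |w_j|\le R_0h,\qquad s\cdot u=s\cdot w_1\cdots w_mq_m^{-1},
\end{equation}
where the integer $R_0$ depends only on $k$ and $|A|$. Call a word an \textbf{$h$-block} if it has the first two properties in~\eqref{eq:cut}.

\begin{lem}[deterministic rounding]\label{lem:det}
Let $h\le1$ and let $w$ be an $h$-block. For each integer $l\ge0$ there is a word $p_l$ of at most $C2^l$ letters $(a,\pm2^{-l}h)$ such that
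\[
\sup_{s\in S}\norm{s\cdot p_l-s\cdot w}\le C\varepsilon_l,\qquad\text{where }\varepsilon_l=2^{-l}h^{k+1}.
\]
\end{lem}

\begin{proof}
Since $\Gamma_h\subseteq\Gamma_{2^{-l}h}$, we can cut $w$ at scale $2^{-l}h$ into $m=R_02^l$ blocks with $q_m$ empty. Replace each block as in item 2 of Lemma~\ref{lem:lattice}. By Lemma~\ref{lem:taylor}, each replacement causes an error of at most $C(2^{-l}h)^{k+1}$. The letters that follow have total length at most $Ch$, so by~\eqref{eq:near} they enlarge this error by a bounded factor. The total error is at most $C2^{-kl}h^{k+1}\le C\varepsilon_l$.
\end{proof}

The next lemma is the source of the additional $1/2$.

\begin{lem}[almost unbiased rounding]\label{lem:rand}
Let $h\le1$, and let $l^*$ be the least integer with $4^{l^*}\ge1/h$. There are sets of words $\cV_0,\dots,\cV_{l^*}$, depending only on $k,A,h$, with $|\cV_l|\le e^{C2^l}$ and with all lengths at most $C$, such that the following holds. For every $h$-block $w$ there are a random level $\ell$ with $\E\,2^\ell\le3$ and a random word $W\in\cV_\ell$ such that, for all $s\in S$,
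\[
\norm{\E[s\cdot W]-s\cdot w}\le Ch^{k+3/2},\qquad \E\norm{s\cdot W-s\cdot w}^2\le Ch^{2k+2}.
\]
\end{lem}

\begin{proof}
Take $p_l$ from Lemma~\ref{lem:det}, and let $o_l=p_lp_{l-1}^{-1}$ for $l\ge1$. Let $\PP(\ell=l)=3^{-l}$ for $1\le l\le l^*$, and put the remaining mass at $0$. Then $\E\,2^\ell\le1+\sum_{l\ge1}(2/3)^l=3$. Define
\[
W=p_0\quad\text{if }\ell=0,\qquad W=o_l^{\,3^l}p_0\quad\text{if }\ell=l\ge1,
\]
where the power denotes repetition. Let $\cV_l$ contain all the words that can arise at level $l$. Such a word is determined by $p_0,p_{l-1},p_l$, so $|\cV_l|\le e^{C2^l}$. Its length is at most $C3^lh\le C4^{l^*}h\le C$.

Put $F_l(s)=s\cdot o_l-s$. Apply~\eqref{eq:near} to the word $p_{l-1}^{-1}$ and the points $s\cdot p_l$ and $s\cdot p_{l-1}$. This gives
\[
\norm{F_l(s)-(s\cdot p_l-s\cdot p_{l-1})}\le Ch\varepsilon_l,\qquad\norm{F_l(s)}\le C\varepsilon_l .
\]
Also $F_l$ is $Ch$-Lipschitz, by~\eqref{eq:near} for $o_l$. For every $m\ge1$ we have $s\cdot o_l^m-s=\sum_{j<m}F_l(s\cdot o_l^j)$. It follows first that $\norm{s\cdot o_l^m-s}\le Cm\varepsilon_l$, and then that
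\[
\norm{s\cdot o_l^m-s-mF_l(s)}\le Cm^2h\varepsilon_l .
\]
Take $m=3^l$ and apply~\eqref{eq:near} to $p_0$. On the event $\ell=l\ge1$ we obtain
\begin{equation}\label{eq:level}
\norm{s\cdot W-s\cdot p_0}\le C3^l\varepsilon_l,\qquad
\norm{s\cdot W-s\cdot p_0-3^l(s\cdot p_l-s\cdot p_{l-1})}\le C9^lh\varepsilon_l .
\end{equation}
The first bound gives
\[
\E\norm{s\cdot W-s\cdot w}^2\le C\varepsilon_0^2+C\sum_{l\ge1}3^l\varepsilon_l^2\le Ch^{2k+2}\sum_{l\ge0}(3/4)^l .
\]
When we take the expectation in the second bound, the differences $s\cdot p_l-s\cdot p_{l-1}$ telescope. Hence
\[
\norm{\E[s\cdot W]-s\cdot w}\le\norm{s\cdot p_{l^*}-s\cdot w}+Ch\sum_{l=1}^{l^*}3^l\varepsilon_l\le Ch^{k+1}\bigl(2^{-l^*}+2^{l^*}h\bigr).
\]
Since $h^{-1/2}\le2^{l^*}\le2h^{-1/2}$, this is at most $Ch^{k+3/2}$.
\end{proof}

\subsection{The universal net and the maximal inequality}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
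Put $h=(1+t)/M$. If $h>1$, the empty word suffices, because $\norm{s\cdot u-s}\le Lt\le L(1+t)h^{k+1/2}$. Assume $h\le1$.

\textbf{Step 1: the set $\cW$.} Let $\cW$ consist of all products $W_1\cdots W_M\,q$ of the following form. Each $W_j$ belongs to some $\cV_{l_j}$, and $\sum_j2^{l_j}\le6M$. The word $q$ has no more letters than allowed in item 1 of Lemma~\ref{lem:lattice}, and its times are multiples of $h^{k+1}$ in $[-h,h]$.

There are at most $\binom{6M}{M}\le2^{6M}$ sequences of levels. Each gives at most $e^{CM}$ products $W_1\cdots W_M$. Since $h\ge1/M$, there are at most $(CM^k)^C\le e^{CM}$ choices of $q$. Thus $|\cW|\le e^{CM}$, and all lengths are at most $CM$.

\textbf{Step 2: a random trajectory.} Fix the system, $s$ and $u$. Cut $u$ at scale $h$ into $M$ pieces as in~\eqref{eq:cut}, so that $|u_j|\le t/M$. Let $(\ell_j,W_j)$ be independent pairs given by Lemma~\ref{lem:rand} for the blocks $w_j$. Define
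\[
x_j=s\cdot u_1\cdots u_j,\qquad Y_j=s\cdot W_1\cdots W_j,\qquad X_j=Y_j\cdot q_j^{-1},\qquad \zeta_j=X_j-X_{j-1}\cdot u_j .
\]
We have $X_j=(Y_{j-1}\cdot W_j)\cdot q_j^{-1}$ and $X_{j-1}\cdot u_j=(Y_{j-1}\cdot w_j)\cdot q_j^{-1}$. So, with $\xi_j=Y_{j-1}\cdot W_j-Y_{j-1}\cdot w_j$, inequality~\eqref{eq:near} gives $\norm{\zeta_j-\xi_j}\le Ch\norm{\xi_j}$. Let $\E_{j-1}$ be the expectation given $W_1,\dots,W_{j-1}$. Lemma~\ref{lem:rand} at the point $Y_{j-1}$ yields
\[
\norm{\E_{j-1}\zeta_j}\le Ch^{k+3/2},\qquad\E_{j-1}\norm{\zeta_j}^2\le Ch^{2k+2}.
\]
Apply~\eqref{eq:mart} to $\zeta_j-\E_{j-1}\zeta_j$. For all $j\le M$,
\[
\E\Bigl\lVert\sum_{i\le j}\zeta_i\Bigr\rVert\le CMh^{k+3/2}+C\omega_d\sqrt M\,h^{k+1}\le C\omega_d(1+t)^{k+3/2}M^{-k-1/2}=:Z .
\]

\textbf{Step 3: propagation along the true control.} Write
\[
X_j-x_j=\sum_{i\le j}\zeta_i+\sum_{i\le j}\bigl[(X_{i-1}\cdot u_i-x_{i-1}\cdot u_i)-(X_{i-1}-x_{i-1})\bigr].
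\]
By~\eqref{eq:near},
\[
\E\norm{X_j-x_j}\le Z+(e^{\lambda t/M}-1)\sum_{i<j}\E\norm{X_i-x_i}.
\]
The discrete Gronwall inequality gives $\E\norm{X_M-s\cdot u}\le e^{\lambda t}Z$.

\textbf{Step 4: a good outcome.} By Markov's inequality, $\sum_j2^{\ell_j}>6M$ has probability at most $1/2$, and $\norm{X_M-s\cdot u}>3e^{\lambda t}Z$ has probability at most $1/3$. Fix an outcome outside both events. Round the times of $q_M^{-1}$ toward zero to multiples of $h^{k+1}$. This moves the endpoint by at most $Ch^{k+1}\le CZ$, and it turns $W_1\cdots W_Mq_M^{-1}$ into a word of $\cW$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
Let $\varepsilon$ be the error in Theorem~\ref{thm:net}. Since $f$ is nonnegative and $1$-Lipschitz,
\[
\sup_{|u|\le t}f(s\cdot u)\le\varepsilon+\sum_{w\in\cW}f(s\cdot w).
\]
The set $\cW$ does not depend on $s$. Item 2 of Assumption~\ref{as:dyn} gives $\E_\cD f(s\cdot w)\le e^{\kappa|w|}\E_\cD f\le e^{CM}\E_\cD f$ for each of its words. Sum over $\cW$.
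\end{proof}

\subsection{\emph{A priori} estimate for the regret}

For a sequence $\mathbf a=(a_0,a_1,\dots)$ of actions held for time $\dt$ each, let $s_i$ be the state at time $i\dt$. Put $V(s,\mathbf a)=\dt\sum_i\gamma^ir(s_i,a_i)$ and $V^*(s)=\sup_{\mathbf a}V(s,\mathbf a)$.

\begin{lem}[time discretization]\label{lem:disc}
We have $|J(s,\mathbf a)-V(s,\mathbf a)|\le C\dt$ and $|J^*(s)-V^*(s)|\le C\dt$.
\end{lem}

\begin{proof}
The $i$-th step contributes at most $(\beta+L)\gamma^i\dt^2$ to the first difference. It remains to approximate an arbitrary control $u$ by a control $\bar u$ on the grid. We use sum-up rounding~\cite{sager}. Let $U_a(t)$ and $\bar U_a(t)$ be the times that $u$ and $\bar u$ spend in action $a$ up to time $t$. At step $i$, let $\bar u$ take an action that maximizes $U_a((i+1)\dt)-\bar U_a(i\dt)$. These numbers sum to $\dt$, so the maximum is positive. By induction, $U_a-\bar U_a\ge-\dt$ at all grid points. The differences sum to zero, so $|U_a-\bar U_a|\le|A|\dt$ at all times.

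The two trajectories $x$ and $\bar x$ satisfy
\[
x(t)-\bar x(t)=\sum_a\int_0^tb_a(x)\,d(U_a-\bar U_a)+\int_0^t[b_{\bar u}(x)-b_{\bar u}(\bar x)]\,dt' .
\]
The map $t\mapsto b_a(x(t))$ is $\lambda L$-Lipschitz. Integration by parts therefore bounds the first term by $C(1+t)\dt$, and Gronwall's inequality gives $\norm{x(t)-\bar x(t)}\le C(1+t)e^{\lambda t}\dt$. The same decomposition applies to $e^{-\beta t}r$. Since $\beta>\lambda$, it gives $|J(s,u)-J(s,\bar u)|\le C\dt$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Along any action sequence, $\dt\,r(s_i,a_i)=\cT Q(s_i,a_i)-\gamma V_Q(s_{i+1})$. This is at most $V_Q(s_i)-\gamma V_Q(s_{i+1})+\dt f(s_i)$. For greedy actions it is at least $V_Q(s_i)-\gamma V_Q(s_{i+1})-\dt f(s_i)$. Multiply by $\gamma^i$ and sum. With
\[
f^*(s)=\dt\sum_{i\ge0}\gamma^i\sup_{|u|\le i\dt}f(s\cdot u),
\]
and with $\mathbf a$ the greedy sequence from $s$, we get
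\[
V_Q(s)-f^*(s)\le V(s,\mathbf a)\le V^*(s)\le V_Q(s)+f^*(s).
\]
By Lemma~\ref{lem:disc}, the quantity to be bounded is at most $C\dt+3\E_\cD f^*$.

Apply Corollary~\ref{cor:max} to $f/\Lambda$ with $M=\lceil\ln(2+1/\eta)/(2C_1)\rceil$. Then $e^{C_1M}\eta\le C\sqrt\eta\le CM^{-k-1/2}$. Hence
\[
\E_\cD f^*\le C\Lambda\,\omega_dM^{-k-1/2}\,\dt\sum_{i\ge0}(1+i\dt)^{k+3/2}e^{-(\beta-\lambda)i\dt}\le C\Lambda\,\omega_dM^{-k-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
The function $f=\dt^{-1}\sum_a|Q-\cT Q|(\cdot,a)$ is $(C\Lambda/\dt)$-Lipschitz, and $\E_\cD f\le|A|\sqrt{2R}/\dt$. Apply Proposition~\ref{prop:res} with $\eta=\sqrt R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The left-hand side is always at most $C$, so we may assume $\eta\le1$. Since $F\in\cN_B$, the infimum of~\eqref{eq:erm} is at most $B/\sqrt n$. The chosen network therefore has path norm at most $B+1$ and empirical loss at most $(B+1)/\sqrt n$.

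For networks of path norm at most $B+1$, the loss $\mathbf 1_{\{a_i=a\}}|f(s_i,\theta)-F(s_i)|$ is bounded by $2B+1$ and is $1$-Lipschitz in the value of $f$. We use Theorem~\ref{thm:rad}, the contraction lemma for Rademacher complexity, and a union bound over the $|A|(d+1)$ targets. With probability at least $1-\delta$, every target is fitted with $L^1(\cD)$ error at most $CB\sqrt{\ln(2d/\delta)/n}$. Both of our norms are bounded by the $\ell^1$ norm, so
\[
\E_\cD\sum_a\bigl(|\tilde r-r|+\norm{\tilde v-v}\bigr)\le C\eta .
\]
Since $(r,v)$ is a model, Step 2 at most doubles this error. Thus $f=\sum_a(|\hat r-r|+\norm{\hat v-v})$ satisfies $\E_\cD f\le C\eta$. By the definition of a model, $f$ is $C$-Lipschitz.

The transitions of the fitted model are $e^{\lambda\dt}$-Lipschitz. Its optimal value function $V_{\hat Q}$ therefore has Lipschitz constant at most $\dt\sum_ie^{-(\beta-\lambda)i\dt}\le C$. Consequently
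\[
|\hat Q-\cT\hat Q|(s,a)\le\dt\,|\hat r-r|+\bigl|V_{\hat Q}(s+\dt\,\hat v)-V_{\hat Q}(s+\dt\,v)\bigr|\le C\dt\,f(s).
\]
Proposition~\ref{prop:res} completes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{lem}[hidden reward]\label{lem:needle}
Fix the dynamics. Let $r_\vartheta:S\to[0,H]$ be rewards indexed by a random parameter $\vartheta$, with $\PP(r_\vartheta(s)>0)\le n^{-2}$ for every $s\in S$. Suppose that $\E_\cD J^*_\vartheta\ge c_0H$ for every $\vartheta$. Then every learner that makes $n$ adaptive queries has expected regret at least $(c_0-2/(\beta n))H$ for some $\vartheta$.
\end{lem}

\begin{proof}
Run the learner, with the same internal randomness, on the zero reward. Its queries and its output $\pi_0$ are independent of $\vartheta$. With probability at least $1-1/n$, the reward $r_\vartheta$ vanishes at all these queries, and then the true run also outputs $\pi_0$. The trajectories of $\pi_0$ are independent of $\vartheta$, so its expected return is at most $H/(\beta n^2)$. On the remaining event the return is at most $H/\beta$.
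\end{proof}

All examples use the actions $a=\pm1$. Any further actions are copies of these, and unused coordinates do not move. Fix a smooth $\psi:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac1{20},\frac{19}{20}]$. The functions $\psi_j(\tau)=\psi(2N(\tau-\frac14)-j+1)$, $1\le j\le N$, have disjoint supports in $(\frac14,\frac34)$. For $(\tau,z)\in[0,1]^{1+N}$ consider
\begin{equation}\label{eq:hard}
\dot\tau=\nu\psi(\tau),\qquad\dot z_j=a\,\nu\mu\,\psi_j(\tau)\,\varphi(z_j).
\end{equation}
Here $\nu\le1/4$ is a small constant, $\mu\le1$, and $\varphi$ is a smooth cutoff with values in $[0,1]$ supported in $(0,1)$. Put $\rho=\mu/(5N)$.

If $\tau(0)\in[\frac1{20},\frac14]$, the clock $\tau$ passes $\frac78$ before time $1/\nu$. The coordinate $z_j$ moves only while $\psi_j(\tau)>0$, and it travels a distance of at most $\mu/(2N)$. Call $j$ \emph{free} if $\varphi=1$ within this distance of $z_j(0)$. A constant action displaces a free coordinate by at least $0.45\mu/N>2\rho$. By switching once in each window, a control can therefore give the free coordinates any prescribed displacements in $[-2\rho,2\rho]$.

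We check the condition on $v$ in Assumption~\ref{as:net} for all examples at once. In each of them, every coordinate of $v$ is a sum of at most $N$ functions. Each of these depends on at most four variables, which are affine in $s$ with coefficients of size at most $CN$. The equations are triangular with bounded diagonal derivatives. So the derivatives up to order five of the flow for $t\le1$, and hence of $v=\int_0^1b_a(g(\cdot,a,x\dt))\,dx$, are at most $N^C$ on $[-1,2]^4$. The Barron norms of the coordinates of $v$ are thus at most $N^C$. We always take $N\asymp\ln n$, so this is at most $B/3$ when $C_0$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound take $\delta=1/n$ in Theorem~\ref{thm:upper}. Then $\eta\le n^{-1/5}$ for large $n$, and the regret never exceeds $2/\beta$. For the lower bound it suffices to obtain each of the two terms separately.

\textbf{Step 1: the term $\dt$.} On the cube let $\dot s_1=a\nu\psi(s_1)$ and $r=-|s_1-\frac12|$. Let $s_1(0)\in[\frac14,\frac34]$. Every trajectory satisfies
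\[
|s_1(t)-\tfrac12|\ge\sigma\bigl(|s_1(0)-\tfrac12|-\nu t\bigr),
\]
and fast switching approaches this envelope uniformly. The envelope vanishes for $t\ge1/(4\nu)$. During one step of a policy, $s_1$ either moves at the constant speed $\nu$ or stays at distance at least $1/5$ from $\frac12$. In both cases the average of $|s_1-\frac12|$ over the step is at least $\nu\dt/4$. Hence every policy has regret at least $c\dt$.

\textbf{Step 2: embedding the system.} Take $\varphi=\psi$ in~\eqref{eq:hard}, and $16\ln n\le N\le C\ln n$. The divergence in the variables $(\tau,z)$ is at most $C\nu$. We embed the system affinely in $[0,1]^d$ so that $\norm{s-s'}\ge\alpha\norm{z-z'}_1$, for a number $\alpha$ specified below.

For the Euclidean norm, let $\tau,z$ be the first coordinates of $S=[0,1]^d$. Take $\mu=N^{-k}$ and $\alpha=N^{-1/2}$. At most one $\psi_j$ is nonzero at any point, so all derivatives of the fields up to order $k$ are at most $C\nu$.

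For the maximum norm, let $m'=\lfloor\frac14\log_2d\rfloor$. Choose $N=mm'$ with $m$ an integer, and view $z$ as an $m\times m'$ array. Let $\mathcal X\subseteq\{\pm1\}^m$ be a $4$-wise independent family of size at most $(2m)^4$, obtained from the polynomials of degree at most three over a binary field. Let $G$ be the matrix whose first $N$ rows form the identity, and whose other rows are the functionals $z\mapsto\sum_{i,l}x_iy_lz_{il}$ for $x\in\mathcal X$ and $y\in\{\pm1\}^{m'}$. It has at most $N+2^{m'}(2m)^4<d$ rows when $C_0$ is large. The inequality $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}$ gives
\[
\norm{Gz}_\infty\ge\E_{x\in\mathcal X}\sum_l\Bigl|\sum_ix_iz_{il}\Bigr|\ge\sum_l\frac{\norm{z_{\cdot l}}_2}{\sqrt3}\ge\frac{\norm z_1}{\sqrt{3m}} .
\]
Let $S$ be the image of $[0,1]^{1+N}$ under $(\tau,z)\mapsto(\tau,\frac12\mathbf 1+\frac1{2N}Gz)$, padded with zeros. Take $\mu=N^{1-k}$ and $\alpha=(2N\sqrt{3m})^{-1}$. The fields extend to $\R^d$ through $z_j=2Ns_{j+1}-N$. Apart from the clock, they have size at most $\nu N^{-k}$, and each derivative costs a factor of at most $CN$. So all derivatives up to order $k$ are again at most $C\nu$.

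In both cases $\cD$ is uniform on $S$, Assumption~\ref{as:dyn} holds for small $\nu$, and
\[
H:=\alpha N\rho\asymp\omega_dN^{-k-1/2},\qquad H\le1 .
\]

\textbf{Step 3: the reward.} Let $T$ be a triangle wave with slopes $\pm1$, range $[-\rho,\rho]$ and period $4\rho$. For $\vartheta$ uniform on $\{\pm1\}^N$, define
\[
r_\vartheta(s)=\alpha\,\sigma\Bigl(\sum_j\vartheta_jT(z_j)-\frac{N\rho}2\Bigr).
\]
This function is $1$-Lipschitz on $S$ and has values in $[0,H]$. On $[0,1]$, the wave $T$ is a combination of $O(1/\rho)$ ReLUs with bounded coefficients. So $r_\vartheta$ is a residual network of depth two and path norm at most $N^C\le B$. By Hoeffding's inequality, $\PP(r_\vartheta(s)>0)\le e^{-N/8}\le n^{-2}$ for every $s$.

Let $\tau(0)\in[\frac1{20},\frac14]$, which has probability $1/5$. Each $j$ with $z_j(0)\in[\frac1{10},\frac9{10}]$ is free, and it can be steered to a point where $\vartheta_jT(z_j)=\rho$. The other coordinates contribute at least $-\rho$. The final value of the sum therefore has mean at least $(\frac45-\frac15)N\rho$. By Jensen's inequality, the mean reward is at least $H/10$ at all times after $1/\nu$. Hence $\E_\cD J^*_\vartheta\ge e^{-\beta/\nu}H/(50\beta)$, and Lemma~\ref{lem:needle} gives regret at least $cH$.
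\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barron}]
Take $N=\lceil10^4\ln n\rceil$ and $\mu=N^{-k}$ in~\eqref{eq:hard}. Let $\varphi=1$ on $[\frac1{4N},1-\frac1{4N}]$, with $|\varphi^{(i)}|\le CN^i$ for $i\le k+5$. The divergence and the derivatives up to order $k$ are still at most $C\nu$. The event that $\tau(0)\in[\frac1{20},\frac14]$ and all coordinates are free has probability at least $\frac15(1-1/N)^N\ge\frac1{20}$. We steer on this event.

\textbf{Item 1.} Here $k=1$ and $\rho=1/(5N^2)$. Add $N$ planar variables $y_j$, each in the disc of radius $\rho$, translated so as to lie in the unit square. Let them rotate according to
\[
\dot y_j=\nu\,\psi(8\tau-6)\sin\Bigl(\frac{\pi z_j}{2\rho}\Bigr)y_j^\perp .
\]
The state space is a product of intervals and discs. The new terms have no divergence. Because $|y_j|\le\rho$, they and their first derivatives are at most $C\nu$.

The rotation takes place after $z$ has stopped. Its angle is $\phi\sin(\pi z_j/(2\rho))$, where $\phi=\frac18\int\psi\in[0.11,0.125]$. By steering $z_j$, we can choose the angle $\phi$ or $-\phi$ separately for each $j$. Given $\vartheta\in\{\pm1\}^N$, the final value of $\vartheta_jy_{j,1}$ can thus be made equal to
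\[
\vartheta_jy_{j,1}(0)\cos\phi+|y_{j,2}(0)|\sin\phi .
\]
Its mean is $4\rho\sin\phi/(3\pi)\ge\rho/25$. For uniform $\vartheta$, take the single neuron
\[
r_\vartheta=\sigma\Bigl(\frac1{\sqrt N}\sum_j\vartheta_jy_{j,1}-\frac{\sqrt N\rho}{50}\Bigr),\qquad H=\sqrt N\rho\asymp N^{-3/2}.
\]
It is $1$-Lipschitz and has Barron norm at most $C\sqrt N$. Hoeffding's inequality gives $\PP(r_\vartheta(s)>0)\le e^{-N/5000}\le n^{-2}$, and Jensen's inequality gives $\E_\cD J^*_\vartheta\ge cH$. Apply Lemma~\ref{lem:needle}.

\textbf{Item 2.} Let $\Phi$ be the periodized autocorrelation of a narrow smooth nonnegative bump, normalized by $\Phi(0)=1$. It has period $1$, takes values in $[0,1]$, and vanishes on $[\frac14,\frac34]$. Its Fourier coefficients are nonnegative, so $\Phi(x)=\E\cos(2\pi\xi_1x)$ for a symmetric integer random variable $\xi_1$ of finite variance. Let $\xi$ consist of $N$ independent copies of $\xi_1$. For $\vartheta$ uniform on $[0,1]^N$, put
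\[
r_\vartheta=c_1\rho\prod_j\Phi(z_j/\rho-\vartheta_j)=c_1\rho\,\E_\xi\cos\bigl(2\pi\xi\cdot(z/\rho-\vartheta)\bigr).
\]
Its derivative in a unit direction $e$ is at most $2\pi c_1\E|\xi\cdot e|\le2\pi c_1(\E\xi_1^2)^{1/2}$. This is at most $1$ for a small constant $c_1$. The second expression shows that the Barron norm is at most $N^C$. Moreover $\PP(r_\vartheta(s)>0)\le2^{-N}\le n^{-2}$. Steering every $z_j$ to a peak gives the reward $H=c_1\rho\asymp N^{-k-1}$ at all later times. Apply Lemma~\ref{lem:needle}.

The derivative bounds for both systems hold in the maximum norm as well. Dividing the rewards by $\sqrt N$ makes them $1$-Lipschitz in that norm. The neuron then has weights of $\ell^1$ norm $1$ and a bias of size at most $1$. This proves the last statement.
\end{proof}

\section{Conclusion}

We have determined the minimax regret of offline learning for smooth deterministic continuous-time control with residual network models. Uniform samples yield a near-optimal policy with a sample size polynomial in the dimension. The dependence on the accuracy is a stretched exponential, whose exponent $2/(2k+1)$ is the entropy exponent of the reachable set. Adaptive sampling does not improve it.

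The results are statistical, and we make no claim about the cost of computing the estimator. Three cases are left open. The maximal inequality holds for every discount rate, but we have not determined the regret for $\beta\le\lambda$. For Barron rewards with $k\ge2$ in the Euclidean norm, the exponent of $1/\ln n$ is only located between $k+\frac12$ and $k+1$. Finally, our proof that the factor $\sqrt{\ln d}$ is necessary uses a lower-dimensional state space, and we do not know whether it is necessary on the full cube.

\begin{thebibliography}{99}
\bibitem{yin} S. Yin, Q. Zhou, F. Wen and T. Luo. A priori estimates for deep residual network in continuous-time reinforcement learning. arXiv:2402.16899, 2024.
\bibitem{munos} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem{chen} J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
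\bibitem{fan} J. Fan, Z. Wang, Y. Xie and Z. Yang. A theoretical analysis of deep Q-learning. \emph{L4DC}, 2020.
\bibitem{long} J. Long, J. Han and W. E. An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation. \emph{CSIAM Trans. Appl. Math.} 3, 2022.
\bibitem{xie} T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{mou} W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem{yao} C. Yao, Y. P. Zhang, L. Yang and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
\bibitem{tallec} C. Tallec, L. Blier and Y. Ollivier. Making deep Q-learning methods robust to time discretization. \emph{ICML}, 2019.
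\bibitem{kearns} M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49, 2002.
\bibitem{du} S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem{dong} K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. arXiv:2102.04168, 2021.
\bibitem{shirikyan} A. Shirikyan. Euler equations are not exactly controllable by a finite-dimensional external force. \emph{Physica D} 237, 2008.
\bibitem{heinrich} S. Heinrich. Complexity of initial value problems in Banach spaces. \emph{J. Math. Phys. Anal. Geom.} 9, 73--101, 2013.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.
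\bibitem{rhee} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
\bibitem{malcev} A. I. Malcev. On a class of homogeneous spaces. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 13, 1949.
\bibitem{friz} P. Friz and N. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem{ema} W. E, C. Ma and Q. Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154, 2019.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{sager} S. Sager, H. G. Bock and M. Diehl. The integer approximation error in mixed-integer optimal control. \emph{Math. Program.} 133, 2012.
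\end{thebibliography}

\end{document}
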